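\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Total Variation and Exact Recovery of Planar Images off the Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which planar images can be reconstructed exactly from finitely many linear measurements, by minimizing the isotropic total variation, when their position, orientation and size are only known to lie in an open set. The measurement functions may be any square integrable functions that are continuous outside a closed null set. The recoverable images are the piecewise constant ones whose edges are finitely many disjoint closed curves, each of which locally minimizes a prescribed curvature problem with \emph{polynomial} curvature. Such curves are dense among smooth Jordan curves, and they include the circles but no other ellipse. B-spline samples of suitable degree and mesh always suffice. In particular, quadratic B-spline samples recover every superposition of discs whose radii and edge separation exceed a fixed multiple of the mesh, whereas no finite set of Fourier samples recovers even one disc.
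\end{abstract}

\section{Introduction}

Let $\varphi_1,\dots,\varphi_m\in L^2(\R^2)$ be linearly independent, and let $\Phi u=(\int\varphi_iu)_{1\le i\le m}$ be the measurements of an image $u\in L^2(\R^2)$. Write $J(v)=|Dv|(\R^2)$ for the isotropic total gradient variation. All our images satisfy $J(u)<\infty$. We say that $\Phi$ \emph{recovers} $u$ if $u$ is the only solution of
\begin{equation}\label{eq:main}
\min_{v\in L^2(\R^2)}J(v)\quad\text{subject to}\quad \Phi v=\Phi u .
\end{equation}
By the representer theorem of Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss \cite{note,long}, see also \cite{BC}, a recovered image is a combination of at most $m$ atoms, which are indicator functions of simple sets. The note \cite{note} ends by pointing to the family of exactly recoverable images. Which combinations of atoms belong to it?

The question is meaningful only if the device is not tuned to the exact location of the edges. Indeed, the indicator of any smooth Jordan domain is recovered from the single measurement $\int u\dv z$, where the field $z$ equals the outer normal on the boundary and has norm less than $1$ elsewhere. The model to follow is super-resolution \cite{CFG}, where one operator recovers separated spikes wherever they lie. We therefore ask that one operator recover an image for an open set of positions, orientations and sizes.

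The present paper characterizes the images with this property, for piecewise continuous measurement functions (Theorem~\ref{thm:char}). The condition is algebraic, although the measurements are not: along each edge, the curvature must be a polynomial in the coordinates. Conversely, B-spline samples recover all well separated arrangements of admissible shapes (Theorems~\ref{thm:library} and~\ref{thm:discs}). We then apply these results to discs, ellipses and general smooth shapes, and compare with Fourier sampling.

Few exact recovery results are available for \eqref{eq:main}. Those of \cite{CRT} are discrete. In the continuum, Bredies and Vicente \cite{BV} treat a differential constraint, hence infinitely many measurements, and Holler and Wirth \cite{HW} treat the anisotropic total variation. De Castro, Duval and Petit \cite{DDP} prove stability of the edges under a non-degenerate source condition, and describe identifiability as mostly open. Fatemi et al.\ \cite{pixels} give conditions under which total variation minimization returns a binary image consistent with given pixels. Shapes with algebraic or trigonometric boundaries can be reconstructed by annihilating filters \cite{FAV,OJ}, and sampling with kernels that reproduce polynomials is an idea from that literature \cite{DVB}.

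\section{Definitions and preliminaries}

\paragraph{Certificates.}
Let $V$ be the span of the $\varphi_i$. A function $\eta\in L^2$ is a \emph{certificate} of $u$ if $\int\eta v\le J(v)$ for all $v$, with equality for $v=u$. If $u$ solves \eqref{eq:main}, then $V$ contains a certificate $\sum p_i\varphi_i$. Its possible coefficient vectors $p$ are the subgradients at $\Phi u$ of the finite seminorm $y\mapsto\inf\{J(v):\Phi v=y\}$ on $\R^m$. In particular they are bounded independently of $u$.

Set $\mathcal E_\eta(F)=\Per(F)-\int_F\eta$ for sets $F$ of finite measure. Suppose that $u$ takes finitely many values and has the certificate $\eta$. By the coarea formula, for $\tau>0$ the set $\{u>\tau\}$ minimizes $\mathcal E_\eta$ and the set $\{u<-\tau\}$ minimizes $\mathcal E_{-\eta}$, see \cite{CDPP}. The following result makes this applicable.

\begin{theorem}[\cite{note,long}]\label{thm:rep}
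If $\Phi$ recovers $u$, then $u$ is a linear combination of at most $m$ indicator functions.
\end{theorem}

\paragraph{Shapes and cartoons.}
A \emph{shape} is a bounded domain $E$ whose boundary $\Gamma$ is a $C^\infty$ Jordan curve. We denote its arclength by $s$, its outer normal by $\nu$ and its curvature by $\kappa$, positive for a disc. A \emph{cartoon} is a finite sum $u=\sum a_j\one_{E_j}$, where $a_j\ne0$ and the $E_j$ are shapes with pairwise disjoint boundaries, called the \emph{edges}. The shapes may be nested. Since $J(u)=\sum|a_j|\Per(E_j)$, each $E_j$ minimizes $\mathcal E_{\sign(a_j)\eta}$ for every certificate $\eta$ of $u$.

\paragraph{Polynomial shapes.}
For small $w\in C^2(\Gamma)$, let $E_w$ be the domain bounded by $\{x+w(x)\nu(x):x\in\Gamma\}$. We call $E$ a \emph{polynomial shape} if there is a polynomial $P$ on $\R^2$ such that $\mathcal E_P(E_w)\ge\mathcal E_P(E)$ for all $w$ small in $C^2$.

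If $\eta$ is smooth near $\Gamma$, then $E$ is critical for $\mathcal E_\eta$ exactly when $\kappa=\eta$ on $\Gamma$. In that case a Taylor expansion in normal coordinates gives
\begin{equation}\label{eq:second}
\mathcal E_\eta(E_w)-\mathcal E_\eta(E)=\frac12\int_\Gamma\big(w'^2-(\kappa^2+\partial_\nu\eta)w^2\big)\,ds+O\big(\|w\|_{C^1}\|w\|_{H^1}^2\big).
\end{equation}
Thus a polynomial shape satisfies $\kappa=P$ on $\Gamma$. Its boundary solves a polynomial differential equation, so it is analytic. Conversely, $E$ is polynomial if $\kappa=P$ on $\Gamma$ and the quadratic form in \eqref{eq:second} is coercive, for instance if $\kappa^2+\partial_\nu P<0$ on $\Gamma$.

\paragraph{Poses.}
We identify $\R^2$ with $\C$. The group $G$ consists of the similarities $g(x)=t+\zeta x$ with $t\in\C$ and $\zeta\in\C\setminus\{0\}$. We write $g=(\zeta,t)$ and $|g|=|\zeta|$.

\paragraph{Spline samples.}
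Let $\beta_0=\one_{[0,1]}$ and $\beta_{n+1}=\beta_n*\beta_0$. The B-splines of degree $n$ and mesh $h$ are the functions $\beta_n(x_1/h-k_1)\beta_n(x_2/h-k_2)$, $k\in\mathbb Z^2$, and $S_{n,h}$ is their span. Given a bounded open set $D$, the operator $\Phi_{n,h,D}$ integrates an image against the B-splines whose support meets $D$. By local linear independence \cite{deBoor}, its space $V$ contains every element of $S_{n,h}$ supported in $D$.

\section{An exact recovery theorem}

We impose one mild condition on the measurements.

\begin{assumption}\label{ass}
The functions $\varphi_i\in L^2(\R^2)$ are continuous on an open set $\Omega$ whose complement has measure zero.
\end{assumption}

An image $u$ is \emph{recoverable off the grid} if there are an integer $m$, an operator $\Phi$ satisfying Assumption~\ref{ass} and a nonempty open set $U\subset G$ such that $\Phi$ recovers $u\circ g^{-1}$ for all $g\in U$. The operator may be designed with full knowledge of $u$, and $U$ may be arbitrarily small.

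\begin{theorem}\label{thm:char}
An image is recoverable off the grid if and only if it is a cartoon all of whose shapes are polynomial.
\end{theorem}

Sufficiency holds in a stronger form, in which the number of objects is unknown and each object has its own pose.

\begin{theorem}\label{thm:library}
Let $\mathcal S$ be a finite set of polynomial shapes and let $\delta>0$. There exist $n$ and $C$ with the following property. For all $h>0$ and all bounded open $D$, the operator $\Phi_{n,h,D}$ recovers every finite sum $\sum a_j\one_{g_jE_j}$, with $a_j\ne0$, $E_j\in\mathcal S$ and $g_j\in G$, such that
\begin{itemize}
\item $|g_j|\ge Ch$ for all $j$,
\item the $\delta|g_j|$-neighborhoods of the curves $g_j\partial E_j$ are pairwise disjoint and contained in $D$.
\end{itemize}
\end{theorem}

Taking all the $g_j$ equal, in a relatively compact open subset of $G$, gives the ``if'' part of Theorem~\ref{thm:char}. For discs the degree is explicit, and the separation does not depend on the sizes.

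\begin{theorem}\label{thm:discs}
There is an absolute constant $C$ such that $\Phi_{2,h,D}$ recovers every finite linear combination of indicators of discs whose radii are at least $Ch$, and whose boundary circles are at distance at least $Ch$ from one another and from $\R^2\setminus D$.
\end{theorem}

When $D$ is a square and $h$ is small, this covers images made of $cm$ discs, with $c>0$ absolute. That order is optimal. If a cartoon has more than $m$ edges, the vectors $\Phi\one_{E_j}$ are dependent while $J$ is locally linear in the $a_j$, so the cartoon is not recovered.

The proofs are in Section~\ref{sec:proofs}. They concern noiseless data in the plane. The necessity proof uses rotations and dilations, so it does not address images known up to a translation only.

\section{Examples of applications}

\subsection{Discs and ellipses}

The unit disc is polynomial, with $P=3-2|x|^2$. An ellipse $(a\cos\theta,b\sin\theta)$ satisfies
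\[
\kappa^2\,(a^2\sin^2\theta+b^2\cos^2\theta)^3=a^2b^2 .
\]
If $\kappa$ is the restriction of a polynomial, both factors are real trigonometric polynomials in $\theta$. Their product is constant, so $a=b$. Since the edges in Theorem~\ref{thm:char} are analytic, an image is not recoverable off the grid if its jump set contains an arc of a noncircular ellipse, or a segment. In particular, no operator satisfying Assumption~\ref{ass} recovers the continuous Shepp--Logan phantom for an open set of poses.

The degree in Theorem~\ref{thm:discs} cannot be lowered. Take $n\le1$ and a circle that avoids the grid vertices and is not tangent to a grid line. A polynomial of degree at most $1$ in each variable that is constant on a circular arc is constant. A certificate in $V$ would thus be constant near the circle, and \eqref{eq:second} would be negative for small constant $w$.

\subsection{General smooth shapes}

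A polynomial shape is determined by $P$, one boundary point and the normal there. These shapes therefore depend on finitely many parameters in each degree. They nevertheless approximate all others.

\begin{proposition}
For every $k\ge2$, the polynomial shapes are dense among shapes in the $C^k$ topology.
\end{proposition}

\begin{proof}
Given $E$, choose a smooth $\eta$ with $\eta=\kappa$ and $\partial_\nu\eta=-\kappa^2-1$ on $\Gamma$. The equation stating that $\partial E_w$ has curvature $\eta$ has linearization $-w''+w$ at $w=0$, which is invertible from $C^k$ to $C^{k-2}$. Let $P$ be a polynomial close to $\eta$ in $C^k$ near $\Gamma$. The implicit function theorem gives $w$, small in $C^k$, such that $\partial E_w$ has curvature $P$. The inequality $\kappa^2+\partial_\nu P<0$ persists on $\partial E_w$.
\end{proof}

\subsection{Fourier samples}

For algebraic edges, Fourier sampling fails even at a single pose.

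\begin{proposition}
Let $\Phi$ consist of the real and imaginary parts of $\int_Du\,e^{i\xi\cdot x}dx$ for finitely many $\xi\in\R^2$, where $D$ is bounded and open. A cartoon having an edge that lies in $D$ and in an algebraic curve does not solve \eqref{eq:main}.
\end{proposition}

\begin{proof}
Otherwise, up to sign, a certificate $\eta$ equal to $\sum c_\xi e^{i\xi\cdot x}$ on $D$ satisfies $\eta=\kappa$ on that edge. Choose an arc with $\kappa\ne0$ which is the graph of an analytic algebraic function of $x_1$. On it $\kappa$ is algebraic, and $\xi\cdot x$ is algebraic and nonconstant for $\xi\ne0$.

On this arc, distinct exponentials $e^{i\xi\cdot x}$ are linearly independent over the algebraic functions. This is an elementary case of \cite{Ax}. Divide a shortest relation by one of its terms and differentiate. The resulting relation is shorter, so all the terms were constant. Then $e^{i\xi\cdot x}$ is an algebraic function of $\xi\cdot x$ for some $\xi\ne0$, which is false.

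Hence $\eta$ is constant on $D$, and \eqref{eq:second} is negative for small constant $w$, a contradiction.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{A functional equation}

Recovery for an open set of poses leads to an equation of Levi-Civita type, restricted to a curve. We first regularize its solutions by averaging, in the spirit of \cite{Jarai}. We then use the dilations centered at a point of the curve.

Let $\Gamma$ be a finite union of $C^2$ Jordan curves and let $f\in C(\Gamma)$. Fix a base point on $\Gamma$ and take it as the origin. A \emph{relation of size $m$ for $f$} consists of open discs $Z\subset\C\setminus\{0\}$ and $B\subset\C$, and continuous maps $p:Z\times B\to\R^m$ and $\psi:B\to\R^m$, such that
\begin{equation}\label{eq:rel}
p(\zeta,t)\cdot\psi(t+\zeta x)=f(x)\qquad\text{for all }\zeta\in Z,\ t\in B,\ x\in\Gamma\text{ with }t+\zeta x\in B .
\end{equation}
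To \emph{shrink} a relation is to replace $Z$ and $B$ by smaller discs, not necessarily concentric. We may thus assume that $p$ and $\psi$ are bounded. The relation is \emph{redundant} if, after some shrinking, there is a continuous nowhere vanishing map $q$ such that $(q,\psi)$ or $(p,q)$ is a relation for the function $0$.

Let $\chi$ and $\omega$ be smooth functions that are positive on $B$ and on $Z\times B$ respectively, and vanish elsewhere. Define the continuous functions
\begin{align*}
N(\zeta,t)&=\int_\Gamma(\chi\psi\psi^T)(t+\zeta x)\,ds, &
b(\zeta,t)&=\int_\Gamma(\chi\psi)(t+\zeta x)f(x)\,ds,\\
M(y)&=\int_Z\!\int_\Gamma(\omega pp^T)(\zeta,y-\zeta x)\,ds\,d\zeta, &
c(y)&=\int_Z\!\int_\Gamma(\omega p)(\zeta,y-\zeta x)f(x)\,ds\,d\zeta .
\end{align*}
By \eqref{eq:rel}, $Np=b$ on $Z\times B$ and $M\psi=c$ on $B$. The kernel of $N(\zeta,t)$ consists of the vectors orthogonal to all the $\psi(t+\zeta x)$ occurring in \eqref{eq:rel}, and similarly for $M(y)$. Each matrix has constant rank on some open set. This has two consequences.
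\begin{itemize}
\item If $N$ is singular throughout $Z\times B$, or $M$ throughout $B$, then the relation is redundant.
\item If \eqref{eq:rel} holds with $\psi$ bounded and continuous but $p$ arbitrary, then after shrinking we may replace $p$ by the continuous map $N^+b$, where $N^+$ is the pseudo-inverse.
\end{itemize}

\begin{lemma}\label{lem:smooth}
If a relation is not redundant, then for every $k$, each disc in $B$ contains a disc on which $\psi$ is of class $C^k$.
\end{lemma}

\begin{proof}
Let $\mu$ be the measure $ds$ or $f\,ds$ on $\Gamma$. Its mass in a disc of radius $r$ is $O(r)$. As in \cite{Strichartz}, for $R\ge1$,
\[
\int_{|\xi|\le R}|\hat\mu|^2\le CR^2\iint e^{-R^2|x-x'|^2/4}\,d|\mu|(x)\,d|\mu|(x')\le CR .
\]
A change of variables gives $\int_Z|\hat\mu(\bar\zeta\xi)|^2d\zeta\le C(1+|\xi|)^{-1}$. By the Plancherel and Cauchy--Schwarz inequalities, for every $\alpha\ge0$ the operators
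\[
F\mapsto\int F(t+\zeta x)\,d\mu(x)\qquad\text{and}\qquad F\mapsto\int_Z\!\int F(\zeta,y-\zeta x)\,d\mu(x)\,d\zeta
\]
map $H^\alpha$ into $L^2(Z;H^{\alpha+1/2})$ and $L^2(Z;H^\alpha)$ into $H^{\alpha+1/2}$, respectively. They also preserve boundedness. We use Moser's estimate \cite[Ch.~13]{Taylor}: if $\Theta$ is smooth and $\Theta(0)=0$, then $\|\Theta(F)\|_{H^\alpha}\le C(\|F\|_\infty)\|F\|_{H^\alpha}$ for vector-valued $F$.

Suppose that $\psi$ agrees on $B$ with a bounded element of $H^\alpha(\R^2)$, which is true for $\alpha=0$. Then $N$ and $b$ are bounded and belong to $L^2(Z;H^{\alpha+1/2})$. The matrix $N$ is invertible somewhere. After shrinking, $p=N^{-1}b$ therefore agrees with a bounded element of $L^2(Z;H^{\alpha+1/2})$. The functions $M$ and $c$ of the shrunken relation are then bounded and belong to $H^{\alpha+1}$. The matrix $M$ is invertible somewhere. After shrinking again, $\psi=M^{-1}c$ agrees with a bounded element of $H^{\alpha+1}$. We conclude by iteration and Sobolev embedding, starting from any disc in $B$.
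\end{proof}

Call a map \emph{free} if its components are linearly independent on every nonempty open subset of its domain. A function is \emph{flat} at a point if its Taylor series vanishes there.

\begin{proposition}\label{prop:fe}
Let $\gamma$ denote any $C^\infty$ curve in $\Gamma$ with $\gamma(0)=0$.
\begin{itemize}
\item[(a)] Suppose that there is a relation for $f$. Then for every $k$, $f$ is near $0$ the restriction of a $C^k$ function on the plane. For each $\gamma$ there is a polynomial $P$ such that $(f-P)\circ\gamma$ is flat at $0$.
\item[(b)] Suppose that there is a relation for $0$ in which one of the two maps is free and the other vanishes nowhere. Then for each $\gamma$ there is a polynomial $Q\ne0$ such that $Q\circ\gamma$ is flat at $0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take a relation of minimal size. If the size is $0$, then $f=0$ near $0$. Otherwise the relation is not redundant, because subtracting a continuous multiple of $q$ from $p$ or from $\psi$ would locally cancel one component. Lemma~\ref{lem:smooth}, applied to nested discs, gives $t_0\in B$ such that for every $k$, $\psi$ is $C^k$ in some neighborhood of $t_0$. Fix $\zeta_0\in Z$. The first claim is \eqref{eq:rel} at $(\zeta_0,t_0)$.

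Let $\psi_{i,l}$ be the homogeneous part of degree $l$ in the Taylor series of $x\mapsto\psi_i(t_0+\zeta_0x)$. Let $\hat\gamma$ and $\hat f$ be the Taylor series of $\gamma$ and $f\circ\gamma$ at $0$. For real $\lambda$ near $1$, \eqref{eq:rel} gives the identity of formal series
\[
\sum_ip_i(\lambda\zeta_0,t_0)\,T_i(\lambda,s)=\hat f(s),\qquad T_i(\lambda,s)=\sum_{l\ge0}\lambda^l\,\psi_{i,l}(\hat\gamma(s)).
\]
Since $\hat\gamma(0)=0$, the coefficient of each power of $s$ in $T_i$ is a polynomial in $\lambda$. We thus have a linear system with coefficients in $\R[\lambda]$ that is solvable for infinitely many real $\lambda$. It is solvable over $\R(\lambda)$: otherwise a finite combination of its equations would read $0=1$, and would do so for all but finitely many $\lambda$. Clearing denominators,
\begin{equation}\label{eq:formal}
\sum_ir_i(\lambda)T_i(\lambda,s)=r(\lambda)\hat f(s),
\end{equation}
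with polynomials $r_i=\sum_jr_i^{(j)}\lambda^j$ and $r=\sum_jr^{(j)}\lambda^j\ne0$. The coefficient of $\lambda^e$ in \eqref{eq:formal} reads
\begin{equation}\label{eq:coef}
P_e(\hat\gamma)=r^{(e)}\hat f,\qquad\text{where}\quad P_e=\sum_{j+l=e}\ \sum_ir_i^{(j)}\psi_{i,l}.
\end{equation}
Choose $e$ with $r^{(e)}\ne0$ and take $P=P_e/r^{(e)}$.

(b) Shrink the relation so that the values of the nowhere vanishing map span a subspace of least possible dimension. Write that map in a basis of the subspace, and replace the free map by its scalar products with the basis vectors. This gives a relation for $0$, of positive and no larger size, in which both maps are free.

Take such a relation with minimal size $m\ge1$. After shrinking, $p_m$ and $\psi_m$ vanish nowhere, so $m\ge2$. The maps $p'=(-p_i/p_m)_{i<m}$ and $\psi'=(\psi_i/\psi_m)_{i<m}$ are free and form a relation for the constant $1$. By minimality and the preceding paragraph, that relation is not redundant. Hence Lemma~\ref{lem:smooth} applies to it.

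The map $\Psi=(\psi',1)$ is also free. Take a disc on which it is $C^m$ and on which the spans $S_j(y)$ of its derivatives of order at most $j$ have constant dimension, for $j<m$. If $S_{m-1}\ne\R^m$, then $S_j=S_{j+1}$ for some $j\le m-2$. This proper subspace is then independent of $y$, which contradicts freeness. So the components of $\Psi$ have independent jets throughout the disc.

Choose $t_0$ in this disc and derive \eqref{eq:coef} for $\psi'$, with $\hat f=1$. Fix $j$ with $r^{(j)}\ne0$. The function $\sum_ir_i^{(j)}\psi'_i(t_0+\zeta_0x)-r^{(j)}$ has a nonzero homogeneous Taylor part, of some degree $l$. That part is also the part of degree $l$ of $Q=P_{j+l}-r^{(j+l)}$. Hence $Q\ne0$, and $Q(\hat\gamma)=0$ by \eqref{eq:coef}.
\end{proof}

To pass from Taylor series to a global identity, we adapt the Baire category argument of \cite{CS}.

\begin{lemma}\label{lem:baire}
Let $\gamma$ be a $C^\infty$ closed curve parametrized by arclength, with curvature $\kappa$. Suppose that for every $s$ there is a polynomial $P_s$ such that $\kappa-P_s\circ\gamma$ is flat at $s$. Then $\gamma$ is analytic, and $\kappa=P\circ\gamma$ for a single polynomial $P$.
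\end{lemma}

\begin{proof}
We have $\gamma''=i\kappa\gamma'$. Let $\gamma_s$ solve $\gamma_s''=iP_s(\gamma_s)\gamma_s'$ with the same position and velocity as $\gamma$ at $s$. It has unit speed, so it is defined and analytic on $\R$. It has the same Taylor series as $\gamma$ at $s$. Let $O$ be the open set where $\gamma$ is analytic. On each component of $O$, $\gamma$ coincides with some $\gamma_s$. Comparing Taylor series, it also coincides there with $\gamma_{s_1}$ for any endpoint $s_1$ of the component.

Suppose that $O\ne\R$. Let $F_k$ be the set of $s$ for which $P_s$ can be chosen with degree and coefficients bounded by $k$. It is closed, by compactness. By Baire's theorem there are $k$, $s_0\notin O$ and a bounded open interval $I\ni s_0$ with $I\setminus O\subset F_k$. For $s_1\in I\setminus O$ and these choices of $P_{s_1}$, Cauchy's estimates give $|\gamma_{s_1}^{(l)}|\le A^{l+1}l!$ on $I$, with $A$ independent of $s_1$ and $l$. Every $s\in I$ either is such a point $s_1$, or lies in a component of $O$ with such an endpoint. So $\gamma$ satisfies the same estimates on $I$, and $s_0\in O$, a contradiction. Thus $\gamma$ is analytic and $\kappa=P_0\circ\gamma$.
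\end{proof}

\subsection{Necessity in Theorem~\ref{thm:char}}

Assume that $\Phi$ satisfies Assumption~\ref{ass} and recovers $u\circ g^{-1}$ for all $g\in U$. By Theorem~\ref{thm:rep}, $u$ takes finitely many values. By scaling, for each $g\in U$ the image $u$ has a certificate of the form
\[
\eta_g(x)=\sum_ip_i(g)\,\varphi_i(gx).
\]
We take $p(g)$ of least norm, so that $p$ is Borel and locally bounded.

\paragraph{Step 1: the level lines are $C^2$.}
Fix $\zeta$ and average $\eta_{(\zeta,t)}$ over $t$ in a small disc. The result $\bar\eta$ is a certificate of $u$. It is bounded and continuous, since up to a change of variables it is a sum of convolutions of $L^2$ functions. The sets $\{u>\tau\}$ and $\{u<-\tau\}$, $\tau>0$, minimize $\mathcal E_{\pm\bar\eta}$. By the density estimates and the regularity theorem for almost minimizers of the perimeter \cite[Ch.~21 and 28]{Maggi}, they are bounded and have $C^1$ boundaries. The Euler--Lagrange equation then shows that, whenever $\tau\ne0$ is not a value of $u$, the boundary of $\{u>\tau\}$ is a finite disjoint union of $C^2$ Jordan curves with curvature $\bar\eta$.

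Let $\Gamma$ be the union of these finitely many curves, and put $f=\bar\eta|_\Gamma$. The Euler--Lagrange equation for $\eta_g$ gives
\begin{equation}\label{eq:EL}
\eta_g(x)=f(x)\qquad\text{for all }g\in U\text{ and }x\in\Gamma\text{ with }gx\in\Omega .
\end{equation}

\paragraph{Step 2: the edges are disjoint and have polynomial curvature.}
Since $\Omega$ is open and dense, \eqref{eq:EL} yields a relation for $f$ at every base point, after making $p$ continuous as explained above. By Proposition~\ref{prop:fe}(a), $f$ is locally the restriction of a $C^k$ function $\tilde f$, for every $k$. Suitably oriented, the level lines solve $\gamma''=i\tilde f(\gamma)\gamma'$, so they are $C^\infty$.

The sets $\{u>\tau\}$ are nested, so two level lines that meet have the same oriented tangent there. By uniqueness for the differential equation they coincide locally, hence entirely. Thus $\Gamma$ is a disjoint union of smooth Jordan curves, off which $u$ is locally constant. This means that $u$ is a cartoon. By Proposition~\ref{prop:fe}(a) and Lemma~\ref{lem:baire}, each edge is analytic and its curvature is the restriction of a polynomial.

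From now on $\Gamma=\partial E$ denotes one edge, and $P$ a polynomial equal to $\kappa$ on it. Replacing $u$ by $-u$ if necessary, the coefficient of $\one_E$ is positive, and $f=P$ on $\Gamma$. It remains to prove local minimality, possibly for another polynomial.

\paragraph{Step 3: algebraic edges.}
Suppose that a polynomial $Q\ne0$ vanishes on $\Gamma$, and take it of least degree. Then $\nabla Q$ is normal to $\Gamma$ and does not vanish identically there. By analyticity, $\partial_\nu Q$ has finitely many zeros on $\Gamma$. For large $A$, the form
\[
\int_\Gamma\big(w'^2-(\kappa^2+\partial_\nu P)w^2+A(\partial_\nu Q)^2w^2\big)\,ds
\]
is coercive. Otherwise its $L^2$-normalized first eigenfunctions would stay bounded in $H^1$ as $A\to\infty$, and would have a limit $w\ne0$ with $w\,\partial_\nu Q=0$. Fix such an $A$, and choose a polynomial $R$ uniformly close to $\partial_\nu Q$ on $\Gamma$. Then $P-ARQ$ equals $\kappa$ on $\Gamma$, and its form \eqref{eq:second} is coercive. So $E$ is polynomial.

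\paragraph{Step 4: transcendental edges.}
Suppose now that no nonzero polynomial vanishes on $\Gamma$. We show that some $\eta_g$ equals $P$ almost everywhere near $\Gamma$. This suffices, because $E$ minimizes $\mathcal E_{\eta_g}$.

Let $W$ be the space of functions on $\Omega$ spanned by $V$ and the polynomials of degree at most $\deg P$. For $y\in\Omega$, let $W_y$ consist of the elements that vanish near $y$. We have $W_y\subset W_{y'}$ for $y'$ near $y$. Hence $W_y$ is locally constant on a dense open set $\Omega'\subset\Omega$. Put
\[
\mathcal N(g)=\{F\in W:\ F=0\text{ on }g\Gamma\cap\Omega'\},
\]
and choose $g_1\in U$ minimizing $\dim\mathcal N(g)$. The space $\mathcal N(g_1)$ is the common kernel of independent evaluations at points $g_1x_1,\dots,g_1x_l\in\Omega'$, with $x_i\in\Gamma$. By minimality, for $g$ near $g_1$ the space $\mathcal N(g)$ is the common kernel of the evaluations at $gx_1,\dots,gx_l$. In particular it depends continuously on $g$.

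We claim that $\mathcal N(g)\subset W_{gx_i}$ for these $g$ and all $i$. If this fails at $g_2$, set $y=g_2x_i$. There is then a continuous family $F_g\in\mathcal N(g)\setminus W_y$ for $g$ near $g_2$. Let the components of $\psi$ be a basis of a complement of $W_y$ in $W$. On a small disc around $y$, the map $\psi$ is free, and $F_g=q(g)\cdot\psi$ with $q$ continuous and nowhere zero. By Proposition~\ref{prop:fe}(b) at the base point $x_i$ and the analyticity of $\Gamma$, a nonzero polynomial vanishes on $\Gamma$. This contradiction proves the claim.

For $g$ near $g_1$ we obtain
\[
\mathcal N(g)\subset\bigcap_iW_{gx_i}=\bigcap_iW_{g_1x_i}\subset\mathcal N(g_1),
\]
with equality since the dimensions agree. The corresponding curves $g\Gamma$ cover a neighborhood of $g_1\Gamma$. In that neighborhood every $F\in\mathcal N(g_1)$ vanishes on $\Omega'$, hence on $\Omega$, hence almost everywhere. By \eqref{eq:EL} this applies to $F=(\eta_{g_1}-P)\circ g_1^{-1}$. \qed

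\subsection{Local calibrations}

Let $X$ be a smooth field near a Jordan curve $\Gamma$, with $X=\nu$ on $\Gamma$. Its flow gives coordinates $(s,\ell)$ near $\Gamma$, where $\ell$ is the flow time, with Jacobian $j>0$. The solution of $\dv(aX)=F$ with $a|_\Gamma=0$ is
\[
a=I_XF:=\frac1{j}\int_0^\ell Fj\,d\ell' .
\]
On a fixed closed tube, $I_X$ is bounded in every $C^k$ norm. Moreover $I_XF\ge0$ whenever $\ell F\ge0$.

\begin{lemma}\label{lem:cal}
Let $E$ be a polynomial shape. Near $\Gamma=\partial E$ there are smooth fields $z$ and $Y$, with polynomial divergences, such that
\[
|z|\le1,\qquad z=\nu\text{ on }\Gamma,\qquad Y\cdot z=0\text{ on }\Gamma,\qquad Y\cdot z>0\text{ off }\Gamma .
\]
\end{lemma}

\begin{proof}
\emph{The field $z$.} We use a foliation familiar from the theory of stable minimal surfaces, see for instance \cite{BBN}. By \eqref{eq:second}, the operator $Lw=-w''-(\kappa^2+\partial_\nu P)w$ is nonnegative. Its kernel is therefore trivial or spanned by a positive function. We look for $(w,c)\in C^2(\Gamma)\times\R$ such that $\partial E_w$ has curvature $P+c$ and $\int w=\tau$.

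The linearization of this system is $(w,c)\mapsto(Lw-c,\int w)$, which has index zero. An element of its kernel satisfies $\int wLw=0$, so $Lw=0$, and then $w=0$ and $c=0$. The analytic implicit function theorem gives solutions $(w_\tau,c(\tau))$ for small $\tau$. They are jointly smooth in $(\tau,s)$, since they solve a smooth differential equation in $s$.

The derivative $\dot w$ at $\tau=0$ satisfies $L\dot w=c'(0)$ and $\int\dot w=1$. If $L$ has a kernel, testing against it gives $c'(0)=0$, so $\dot w>0$. Otherwise $c'(0)=\int\dot wL\dot w>0$, and the maximum principle again gives $\dot w>0$. The curves $\partial E_{w_\tau}$ thus foliate a neighborhood of $\Gamma$. Their unit normal $X$ satisfies $\dv X=P+c(\tau)$.

Next, $\frac{d}{d\tau}\mathcal E_P(E_{w_\tau})=c(\tau)\frac{d}{d\tau}|E_{w_\tau}|$, and the last factor is positive. Since $c$ is analytic, local minimality forces $\tau c(\tau)\ge0$ near $0$. Hence $a=I_X(c(\tau))$ is nonnegative. The field $z=(1-a)X$ has divergence $P$ and the required properties.

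\emph{The field $Y$.} Work on a closed tube where $|z|^2\ge1/2$, and let $d$ be the signed distance to $\Gamma$. Extend $\nu$, the unit tangent $T$ and all functions of $s$ so that they are constant along normals. Put $q=T\cdot\partial_\nu z$ on $\Gamma$. Given a polynomial $R$, solve
\[
b'-qb+c=R\quad\text{on }\Gamma
\]
for a periodic function $b$ and a constant $c$. If $\int_\Gamma q\ne0$, take $c=0$. Otherwise choose $c$ so that $R-c$ is orthogonal to $\exp(-\int_0^sq)$, and take $b(0)=0$. In both cases $(b,c)$ depends linearly and continuously on $R|_\Gamma$. Set
\[
F=R-c-\dv(d^2z+bT),\qquad Y_1=bT+(I_\nu F)\,\nu,\qquad Y=d^2z+Y_1 .
\]
Then $\dv Y=R-c$. On $\Gamma$ we have $Y_1\cdot z=0$ and $\partial_\nu(Y_1\cdot z)=qb+R-c-b'=0$.

Now let $R$ tend in $C^3$ to $\dv(d^2z)$, a function that vanishes on $\Gamma$. Then $Y_1\to0$ in $C^2$. Eventually $|Y_1\cdot z|\le d^2/4$, and so $Y\cdot z\ge d^2/4$.
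\end{proof}

\subsection{Spline certificates}

We use quasi-interpolants that commute with differentiation, as in \cite{BRSV}. For a compactly supported measure $\rho$ of mass $1$ on $\R$, put
\[
AF=\sum_k(\rho*F)(k)\,\beta_{n+1}(\cdot-k),\qquad A'F=\sum_k(\rho*\beta_0*F)(k)\,\beta_n(\cdot-k).
\]
Since $\beta_{n+1}'=\beta_n-\beta_n(\cdot-1)$, we have $(AF)'=A'F'$. Rescale to mesh $h$ and define
\[
\Pi^0=A\otimes A,\qquad \Pi^1X=\big((A\otimes A')X_1,\ (A'\otimes A)X_2\big),\qquad \Pi^2=A'\otimes A' .
\]
With $\curl\psi=(\partial_2\psi,-\partial_1\psi)$, we have $\Pi^1\curl=\curl\Pi^0$ and $\dv\Pi^1=\Pi^2\dv$. In particular $\dv\Pi^1X\in S_{n,h}$ for compactly supported $X$. These operators reproduce constants, are bounded in the uniform norm, and only use values within distance $O(h)$.

We need two choices of $\rho$.
\begin{itemize}
\item If $\rho$ is the Dirac mass, the operators preserve nonnegativity. We denote them by $\widetilde\Pi^i$.
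\item On polynomials of degree at most $n+1$, the operator $A$ acts as convolution with $\rho*\beta_{n+1}$. So $\rho$ can be chosen to make $A$ reproduce them, and then $A'$ reproduces degree $n$. We keep the notation $\Pi^i$ for this choice.
\end{itemize}
Throughout, $n\ge1$. All estimates are uniform in the position and orientation of the grid.

\begin{lemma}\label{lem:transfer}
Let $X$ be a smooth compactly supported field. Suppose that $\dv X$ equals a polynomial $P$ of degree at most $n$ within distance $\Delta$ of a compact set $K$. If $h\le\Delta/C_n$, there is a Lipschitz field $X_h$, supported within distance $\Delta$ of $K\cup\supp X$, such that
\[
\dv X_h\in S_{n,h},\qquad X_h=X\text{ on }K,\qquad \|X_h-X\|_\infty\le C_nh\|DX\|_\infty .
\]
\end{lemma}

\begin{proof}
We have $\|\Pi^1X-X\|_\infty\le Ch\|DX\|_\infty$. Let $y$ lie within $\Delta/2$ of $K$. On a disc of radius $Ch$ around $y$, write
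\[
X=\Big(\int_a^{x_1}P(r,x_2)\,dr,\ 0\Big)+\curl\psi .
\]
The first term is reproduced by $\Pi^1$. Thus $\Pi^1X-X=\curl e$ near $y$, where $e=\Pi^0\psi-\psi$. Another choice of $a$ and $\psi$ changes $\psi$ by a polynomial in $x_2$ of degree at most $n+1$, which leaves $e$ unchanged. So $e$ is well defined on the whole $\Delta/2$-neighborhood of $K$.

On the disc, $|P|\le C\|DX\|_\infty$, and hence $|\nabla P|\le C\|DX\|_\infty/h$. Taking $a=y_1$ gives $|D^2\psi|\le C\|DX\|_\infty$ there. Since $\Pi^0$ reproduces affine functions, $|e(y)|\le Ch^2\|DX\|_\infty$.

Let $\theta$ be a cutoff equal to $1$ near $K$, supported within $\Delta/2$ of $K$, with $|\nabla\theta|\le C/\Delta$. The field $X_h=\Pi^1X-\curl(\theta e)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $E$ be a polynomial shape and let $\delta>0$. For every sufficiently large $n$ and then all sufficiently small $h$, there are Lipschitz fields $z_h$ and $Y_h$, supported in the $\delta$-neighborhood of $\Gamma$ and with divergences in $S_{n,h}$, such that
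\begin{equation}\label{eq:cert}
|z_h|\le1,\qquad z_h=\nu\ \text{ and }\ Y_h\cdot z_h=0\ \text{ on }\Gamma,\qquad Y_h\cdot z_h>0\ \text{ on }\{|z_h|=1\}\setminus\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Take $z$ and $Y$ from Lemma~\ref{lem:cal}, and let $n$ be at least the degrees of their divergences. Let $\ell$ be the flow time of $z$. Choose $\varepsilon$ so that the tube $\{|\ell|\le5\varepsilon\}$ lies in the domain of both fields and in the $\delta$-neighborhood of $\Gamma$. Let $0\le\chi\le1$ be a smooth cutoff equal to $1$ for $|\ell|\le3\varepsilon$ and to $0$ for $|\ell|\ge4\varepsilon$. Apply Lemma~\ref{lem:transfer} to $\chi z$ and $\chi Y$, with $K=\{|\ell|\le2\varepsilon\}$ and $\Delta$ small. Call the resulting fields $X_h$ and $Y_h$.

Since $|z|$ may equal $1$ on the whole tube, we must create a margin that absorbs the approximation error. Let $\sigma$ be a smooth function of $\ell$, with $\ell\sigma\ge0$, which vanishes exactly for $|\ell|\le\varepsilon/2$. Then $a=I_z\sigma$ vanishes for $|\ell|\le\varepsilon/2$ and is positive elsewhere. Scale $\sigma$ so that $a\le1/2$, and put
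\[
H_h=\widetilde\Pi^1(\chi az),\qquad \sigma_h=\dv H_h\in S_{n,h}.
\]
As $h\to0$, $H_h\to\chi az$ uniformly. On $K$ we have $\sigma_h=\widetilde\Pi^2\sigma$. Hence $\sigma_h\to\sigma$ uniformly on $K$, and $\ell\sigma_h\ge0$ there for small $h$. It follows that $a_h=I_z\sigma_h$ tends uniformly to $a$ on $K$, and that $0\le a_h\le1$.

On the annulus $K$, the field $H_h-a_hz$ is divergence free, vanishes near $\Gamma$ and tends uniformly to $0$. It therefore equals $\curl\psi_h$ for a single-valued function $\psi_h$ tending to $0$ in $C^1$. Let $\theta$ be a fixed cutoff equal to $1$ for $|\ell|\le\varepsilon$ and supported in the interior of $K$. Set
\[
z_h=X_h-H_h+\curl(\theta\psi_h).
\]
Its divergence lies in $S_{n,h}$. For $|\ell|\le\varepsilon$ we have $z_h=(1-a_h)z$. Outside this set, $z_h$ tends uniformly to $\chi(1-a)z$, whose norm is bounded there by a constant less than $1$. So for small $h$ we have $|z_h|\le1$, and $z_h=z$ and $Y_h=Y$ on $\{|z_h|=1\}$. This gives \eqref{eq:cert}.
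\end{proof}

\subsection{Proofs of Theorems~\ref{thm:library} and~\ref{thm:discs}}

\paragraph{Theorem~\ref{thm:library}.}
Fix $n$ large enough for all the shapes of $\mathcal S$. Pulled back by $g_j$, the grid has mesh $h/|g_j|\le1/C$. For large $C$, Lemma~\ref{lem:cert} therefore gives fields $z_j$ and $Y_j$ that satisfy \eqref{eq:cert} for the edge $\Gamma_j=g_j\partial E_j$. Their divergences belong to $V$, and fields with different indices have disjoint supports.

Put $z=\sum\sign(a_j)z_j$. If $\Phi v=\Phi u$, then
\[
J(v)\ge\int v\dv z=\int u\dv z=J(u).
\]
Suppose that equality holds. Then $Dv=-z|Dv|$, and $|Dv|$ is carried by $\{|z|=1\}$. Consequently
\[
\sign(a_j)\int Y_j\cdot z_j\,d|Dv|=\int v\dv Y_j=\int u\dv Y_j=0 .
\]
By \eqref{eq:cert}, $|Dv|$ is carried by the edges. Since $v\in L^2$, it follows that $v=\sum b_j\one_{g_jE_j}$ for some numbers $b_j$. Testing against $\dv z_j$ gives $b_j\Per(g_jE_j)=a_j\Per(g_jE_j)$. Hence $v=u$. \qed

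\paragraph{Theorem~\ref{thm:discs}.}
Consider a disc of radius $r\ge2\Delta$, and let $\varrho$ be the distance to its center. On the annulus $|\varrho-r|\le\Delta$, define
\[
z=F(\varrho)\nabla\varrho,\qquad F(\varrho)=\frac{\varrho^2+r^2}{2r\varrho}-\frac{(\varrho^2-r^2)^2}{8r\varrho\Delta^2}.
\]
A direct computation gives
\[
\dv z=\frac1r-\frac{\varrho^2-r^2}{2r\Delta^2},\qquad
1-F=\frac{(\varrho-r)^2}{2\Delta^2}\Big(1-\frac{4\Delta^2-(\varrho-r)^2}{4r\varrho}\Big).
\]
The divergence is a quadratic polynomial. The last bracket lies in $[1/2,1]$, because $r\varrho\ge2\Delta^2$.Let $0\le\chi\le1$ be a radial cutoff equal to $1$ for $|\varrho-r|\le\Delta/2$ and to $0$ for $|\varrho-r|\ge3\Delta/4$, with $|\nabla\chi|\le C/\Delta$. Since $F'=\dv z-F/\varrho$, we have $\|D(\chi z)\|_\infty\le C/\Delta$ with an absolute constant. Apply Lemma~\ref{lem:transfer} to $\chi z$, with $n=2$, $K=\{|\varrho-r|\le\Delta/4\}$ and distance $\Delta/8$. The resulting field $z_h$ is supported in $\{|\varrho-r|<\Delta\}$ and equals $z$ on $K$. Off $K$,
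\[
|z_h|\le1-\frac1{64}+C\frac h\Delta .
\]
Take $\Delta$ to be a large absolute multiple of $h$. Then $|z_h|\le1$, with equality exactly on the circle, so \eqref{eq:cert} holds with $Y_h=0$. When the circles are at distance at least $2\Delta$ from one another and from $\R^2\setminus D$, the preceding argument applies. \qed

\end{document}
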